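# The Dimension-Free Cost of Stabilizing Integral Difference Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how costly it can be to stabilize a scalar-input integral difference equation whose state has arbitrary dimension. The equation is assumed spectrally stabilizable, with a stable principal part, and the cost is the closed-loop $L^2$ gain. Let $\kappa>1$ bound the condition number of the Hautus matrix over the right half-plane. Let $D$ bound the maximal delay times the squared $L^2$ norm of the state kernel. For fixed $\kappa$ and a fixed bound on the inverse of the principal part, the worst-case cost has exact order $D^{(\kappa^2-1)/2}$ as $D\to\infty$. Autoregressive feedback with compactly supported gains achieves this order, and on an explicit family of plants no input does better. For fixed $D\ge9$, the logarithm of the worst-case cost has exact order $\kappa^2$ as $\kappa\to\infty$. The method also gives the exact order, in the degree, of the Corona constant for matrix polynomials of arbitrary size.

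## 1 Introduction

Networks of hyperbolic balance laws can be stabilized by rewriting them as Integral Difference Equations (IDEs), whose state dimension $n$ grows with the network [2]. Scalar IDEs were treated by Fredholm methods in [3]. Braun, Auriol and Brivadis [1] then stabilized vector-valued IDEs under a rank condition on the Hautus matrix, by solving a Corona problem for its minors of order $n$. Their estimates involve a constant $C(n,d)$, where $d$ is a lower bound for the sum of the moduli of these minors. Both $d$ and the size of the minors can vary exponentially with $n$ while all singular values stay in a fixed interval. One may therefore ask what can be guaranteed uniformly in $n$.

General Corona theory does not answer this question. For a bounded analytic matrix with $n$ rows and condition number $\kappa$, the estimates of Trent [4] and Treil and Wick [5] grow exponentially in $n$. Treil [6] showed that no bound uniform in $n$ exists, even in codimension one, which corresponds to a scalar input. Gamal' [7] gave infinite-dimensional counterexamples for every $\kappa>1$. The closest positive result is the dimension-free estimate of Treil and Wick [8], which assumes that a certain curvature has a potential bounded by some $K$.

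In this paper, we show that the finite delay of an IDE restores a dimension-free bound, and we find its exact order (Table 1). The upper bound uses the projection identities and the duality method of [5, 8]. We replace their embedding estimates by a three-lines inequality. This matters because here $K$ is about $(\kappa^2-1)\log D$, so the estimate of [8] would lead to the square of the correct power. The lower bound turns a weighted Bergman shift into a finite-dimensional IDE.

**Table 1: Comparison with prior works**

| Ref. | Setting | Conclusion |
|---|---|---|
| [1] | IDE, fixed $n$ | Stabilization, constants depending on $n,d$ |
| [4, 5] | $H^\infty$, fixed $n$, $\kappa^2\ge e$ | Inverse of norm $O(n\kappa^{n+1}\log\kappa)$ |
| [6, 7] | $H^\infty$, any dimension | No uniform bound |
| [8] | Curvature potential at most $K$ | Inverse of norm $O(\kappa(1+K)e^K)$ |
| **This paper** | **IDE, any $n$, fixed $\kappa$ and $\beta$** | **Worst-case gain of exact order $D^{(\kappa^2-1)/2}$** |

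*Corona data are normalized to have norm at most one. The number $\beta$ bounds the inverse of the principal part.*

## 2 Mathematical setting and notation

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. For a matrix with $n$ rows, $\sigma_{\min}$ is its $n$-th singular value. Hats denote Laplace transforms, and $\rho^{*r}$ is an $r$-fold convolution.

The Hardy spaces $H^2$ and $H^\infty$ are those of $\mathbb C_+=\{\operatorname{Re}s>0\}$, and $\mathbb C_\nu=\{\operatorname{Re}s>-\nu\}$. For $s=\xi+i\omega$, set
$$\partial=\tfrac12(\partial_\xi-i\partial_\omega),\qquad \bar\partial=\tfrac12(\partial_\xi+i\partial_\omega),\qquad \|h\|_\xi^2=\int_{\mathbb R}|h(\xi+i\omega)|^2d\omega .$$
Inner products are linear in the first argument. We denote by $\mathcal R$ the strictly proper rational vector functions with poles in $\operatorname{Re}s<0$. They are dense in $H^2$, and their complex conjugates are dense in $L^2(i\mathbb R)\ominus H^2$.

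## 3 Problem statement

### 3.1 Integral difference equation

The plant is that of [1], with an added disturbance $w$. For $t>0$,
$$
\begin{aligned}
x(t)&-\sum_{k\ge1}A_kx(t-\tau_k)-\int_0^TN(r)x(t-r)\,dr\\
&=\sum_{j\ge0}B_jU(t-\theta_j)+\int_0^TM(r)U(t-r)\,dr+w(t).
\end{aligned}\tag{1}
$$
Here $x(t)\in\mathbb R^n$ and $U(t)\in\mathbb R$. The delays $\tau_k\in(0,T]$ and $\theta_j\in[0,T]$ form strictly increasing sequences. All coefficients are real, $\sum|A_k|+\sum|B_j|<\infty$, and $N,M$ are square integrable.

Put $Y=(x,U)$ and $\|Y_t\|=\|Y\|_{L^2(t-T,t)}$. The initial history $Y_0$ belongs to $L^2(-T,0)$. Define measures $q,p$ on $[0,T]$ by
$$\Delta_0(s)=I-\sum_kA_ke^{-\tau_ks},\qquad \widehat q=\Delta_0-\widehat N,\qquad \widehat p(s)=\sum_jB_je^{-\theta_js}+\widehat M(s).$$
The *Hautus matrix* is $F=[\widehat q,-\widehat p]$.

### 3.2 Objective and candidate control law

As in [1], the control law is
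$$U(t)=\int_0^tg(r)x(t-r)\,dr+\int_0^tf(r)U(t-r)\,dr,\tag{2}$$
with real, compactly supported, square integrable gains. We call it *stabilizing* if the matrix
$$\mathcal A=\begin{bmatrix}\widehat q&-\widehat p\\-\widehat g&1-\widehat f\end{bmatrix}$$
is invertible at every point of some $\mathbb C_\nu$, $\nu>0$. This implies exponential stability [1, Lemma 3].

The transfer function from $w$ to $Y$ consists of the first $n$ columns of $\mathcal A^{-1}$. It is a right inverse of $F$. Its $H^\infty$ norm $\gamma(g,f)$ is the closed-loop $L^2$ gain, which we want to make small.

The initial history acts on (1) as a disturbance of $L^2$ norm at most $\|F\|_\infty\|Y_0\|$, and it does not enter (2). Hence, when $w=0$,
$$\|Y\|_{L^2(0,\infty)}\le\|F\|_\infty\,\gamma(g,f)\,\|Y_0\|.\tag{3}$$

## 4 Main results

### 4.1 Design assumptions

We keep the two assumptions of [1], for some $\bar\nu>0$.

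**Assumption 1** (Stable principal part). $\inf_{s\in\mathbb C_{\bar\nu}}|\det\Delta_0(s)|>0$.

**Assumption 2** (Spectral stabilizability). $\operatorname{rank}F(s)=n$ for all $s\in\mathbb C_{\bar\nu}$.

Under these assumptions a stabilizing law exists [1, Theorem 1 and Section 5.3].

Transforms of integrable kernels tend to zero as $|s|\to\infty$ in $\overline{\mathbb C_+}$. Therefore $\mathcal A^{-1}\in H^\infty$ for every stabilizing law, and the numbers
$$L=\|F\|_\infty,\qquad \delta=\inf_{\operatorname{Re}s\ge0}\sigma_{\min}(F(s))$$
are finite and positive. Also $L\ge1$, because $\widehat q(s)\to I$ as $s\to+\infty$.

For $\kappa>1$, $\beta\ge1$ and $D\ge0$, let $\mathcal P(\kappa,\beta,D)$ be the set of plants, **of all dimensions**, that satisfy Assumptions 1 and 2 and
$$L/\delta\le\kappa,\qquad \|\Delta_0^{-1}\|_\infty\le\beta,\qquad T\|N\|_{L^2}^2\le D.$$
Every plant satisfying the two assumptions lies in such a set. The worst-case cost is
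$$\Gamma(\kappa,\beta,D)=\sup_{\mathcal P(\kappa,\beta,D)}\ \inf_{(g,f)\text{ stabilizing}}\gamma(g,f).$$
Throughout, $a=\kappa^2-1$.

### 4.2 Result statement and discussion

**Theorem 1.** *Consider a plant in $\mathcal P(\kappa,\beta,D)$.*

*(i) Some stabilizing law (2) satisfies*
$$\gamma(g,f)\le\Big(4\beta+\kappa+\frac{3\kappa}{\sqrt a}\Big)\big(9+18\beta^2D\big)^{a/2}.$$

*(ii) If $L\le L_0$, some stabilizing law (2) gives, for $w=0$, all $Y_0$ and all $t\ge0$,*
$$\|Y_t\|\le C(1+D)^{a/2}\exp\Big(-\frac{c\,t}{T\log(e+D)}\Big)\|Y_0\|,$$
*where $C,c>0$ depend only on $\kappa,\beta,L_0$.*

The power $D^{a/2}$ cannot be improved, even by an input that is chosen with full knowledge of the initial history.

**Theorem 2.** *For every $\kappa>1$ there are $c,D_0>0$ with the following property. For every $D\ge D_0$, there are a plant in $\mathcal P(\kappa,1,D)$, with $L\le2$ and no pointwise delays, and a history with $\|Y_0\|=1$, such that, for $w=0$,*
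$$\|Y_T\|\ge cD^{a/2}\qquad\text{for every }U\in L^2(0,T).$$

The exponential dependence on $\kappa^2$ is also necessary, even when the delay and the kernels stay bounded.

**Theorem 3.** *For every $n\ge1$ there is an $n$-dimensional plant in $\mathcal P(16\sqrt n,1,9)$, with $T=1$, $L\le4$, constant kernels and no pointwise delays, for which every stabilizing law has $\gamma(g,f)\ge2^n$.*

Together, these theorems give
$$\Gamma(\kappa,\beta,D)\asymp D^{(\kappa^2-1)/2}\quad(D\to\infty;\ \kappa,\beta\text{ fixed}),$$
$$\log\Gamma(\kappa,\beta,D)\asymp\kappa^2\quad(\kappa\to\infty;\ \beta\text{ and }D\ge9\text{ fixed}).$$
The implied constants depend on the fixed parameters.

The same proofs measure the failure of the operator Corona theorem. For $0<\delta<1$, consider matrix polynomials $\Theta$ of any size and of degree at most $\ell$, with $\delta^2I\le\Theta\Theta^*\le I$ on the unit disk. Let $C(\delta,\ell)$ be the supremum, over these $\Theta$, of the least supremum norm of an analytic right inverse on the disk.

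**Theorem 4.** *For $\ell\ge1$, $C(\delta,\ell)\asymp\ell^{(\delta^{-2}-1)/2}$, with constants depending only on $\delta$.*

**Remark 5.** These results concern closed-loop signals in $L^2$. They do not bound the norms or the supports of $g$ and $f$. The proof of Theorem 1(i) applies unchanged to several inputs, provided that one stabilizing law exists. The dimension in Theorem 2 tends to infinity with $D$, as it must by [4, 5] and Lemma 9 below.

## 5 Proof of the upper bound

In Sections 5.1 and 5.2, $F$ is the Laplace transform of any finite complex matrix measure on $[0,T]$ such that
$$\delta^2I\le FF^*\le L^2I\quad\text{on }\overline{\mathbb C_+},\qquad \kappa=L/\delta>1.\tag{4}$$
The bounds $\delta$ and $L$ need not be the best ones.

### 5.1 The kernel of the Hautus matrix

Let $F^+=F^*(FF^*)^{-1}$. Then $\Pi=I-F^+F$ is the orthogonal projection onto $\ker F$. Since $\bar\partial F=0$ and $\partial F^*=0$, differentiation gives
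$$\partial\Pi=-F^+F'\Pi,\qquad \Pi\,\partial\Pi=0,\qquad \bar\partial F^+=\Pi F'^*(FF^*)^{-1}.\tag{5}$$
All derivatives of $F$, $F^+$ and $\Pi$ are bounded on $\overline{\mathbb C_+}$. With test functions from $\mathcal R$, we may thus differentiate under the integrals below, and derivatives in $\omega$ integrate to zero.

Set $\xi_0=\sqrt a/(2T\kappa)$ and
$$\chi(\xi)=\frac{a}{\max(\xi,\xi_0)^2},\qquad \mu(\xi)=\int_\xi^\infty\chi,\qquad \Phi(\xi)=\exp\Big(\frac12\int_0^\xi\mu\Big).$$
Then $\mu(\xi)=a/\xi$ for $\xi\ge\xi_0$, and $\int_0^{\xi_0}\mu=3a/2$. Moreover, $\mu\ge\sqrt{a\chi}$ everywhere. Since $2e^{3/2}<9$ and $(\kappa/\sqrt a)^{a/2}=(1+1/a)^{a/4}\le e^{1/4}$, we obtain
$$\Phi(\xi)\le\big(e^{3/2}\max(1,\xi/\xi_0)\big)^{a/2}\le e^{1/4}\big(9\max(1,T\xi)\big)^{a/2}.\tag{6}$$

**Lemma 6.** *On $\overline{\mathbb C_+}$, $2|\partial\Pi|\le\sqrt{\chi(\xi)}$ and $2|\bar\partial F^+|\le\sqrt{\chi(\xi)}/\delta$.*

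*Proof.* By (5),
$$|\partial\Pi|=|(FF^*)^{-1/2}F'\Pi|,\qquad |\bar\partial F^+|\le|\partial\Pi|/\delta.$$
Bernstein's inequality (Appendix A.1) gives $|F'|\le TL$. Hence $2|\partial\Pi|\le2T\kappa=\sqrt a/\xi_0$.

Now fix $s_1$ with real part $\xi>0$, and a unit vector $v\in\ker F(s_1)$. The function
$$\widetilde F(s)=F(s)\Big(I-vv^*+\frac{s+\bar s_1}{s-s_1}vv^*\Big)$$
belongs to $H^\infty$. The factor in parentheses is unitary on the imaginary axis, so $|\widetilde F(s_1)|\le L$. At $s_1$ we have $\widetilde F=F+2\xi F'vv^*$ and $Fv=0$. Therefore
$$FF^*+4\xi^2(F'v)(F'v)^*\le L^2I.$$
Multiplying on both sides by $(FF^*)^{-1/2}$ yields
$$4\xi^2|(FF^*)^{-1/2}F'v|^2\le L^2/\delta^2-1=a.$$
Thus $2|\partial\Pi|\le\sqrt a/\xi$ as well. ∎

The next lemma is the three-lines inequality.

**Lemma 7.** *If $\bar h\in\mathcal R$, then $\|\Pi h\|_\xi\le\Phi(\xi)\|\Pi h\|_0$ for all $\xi\ge0$.*

*Proof.* Put $\zeta=\Pi h$. Since $\partial h=0$, (5) gives $\partial\zeta=(\partial\Pi)\zeta$ and $\langle\partial\zeta,\zeta\rangle=0$. Applying $\bar\partial$ to the last identity gives $\langle\partial\bar\partial\zeta,\zeta\rangle=-|\partial\zeta|^2$. Consequently,
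$$\bar\partial|\zeta|^2=\langle\bar\partial\zeta,\zeta\rangle,\qquad \partial\bar\partial|\zeta|^2=|\bar\partial\zeta|^2-|\partial\zeta|^2.$$
Let $V(\xi)=\|\zeta\|_\xi^2$. Integrating in $\omega$ and using Lemma 6, we find
$$(V')^2\le4V\|\bar\partial\zeta\|_\xi^2,\qquad V''\ge4\|\bar\partial\zeta\|_\xi^2-\chi V.$$
Hence $\psi=\log(V+\varepsilon)$ satisfies $\psi''\ge-\chi$ for every $\varepsilon>0$.

If $\psi'(\xi_1)>\mu(\xi_1)$ for some $\xi_1$, then $\psi'\ge\psi'(\xi_1)-\mu(\xi_1)>0$ on $[\xi_1,\infty)$. This is impossible because $V$ is bounded. So $\psi'\le\mu$. Integrate and let $\varepsilon\to0$. ∎

### 5.2 A Corona problem for the Hautus matrix

**Proposition 8.** *Assume (4). Let $\Omega\ge0$, and suppose that $F$ has a right inverse $G_\Omega$ which is holomorphic near the set $\{\operatorname{Re}s\ge\Omega\}$ and bounded by $\Lambda$ on it. Then $FG=I$ for some $G\in H^\infty$ with*
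$$\|G\|_\infty\le\frac1\delta+e^{1/4}\Big(\Lambda+\frac{2}{\delta\sqrt a}\Big)\big(9\max(1,T\Omega)\big)^{a/2}.$$

*Proof.* For $y,\bar h\in\mathcal R$, define
$$J(\xi)=\int_{\mathbb R}\langle F^+y,h\rangle(\xi+i\omega)\,d\omega.$$
By (5), $J'=2\int\langle(\bar\partial F^+)y,\Pi h\rangle\,d\omega$. We use Lemmas 6 and 7, the bound $\|y\|_\xi\le\|y\|_0$, and $\sqrt\chi\,\Phi\le\mu\Phi/\sqrt a=2\Phi'/\sqrt a$. They give
$$|J'(\xi)|\le\frac{2\Phi'(\xi)}{\delta\sqrt a}\|y\|_0\|\Pi h\|_0.$$

For $\operatorname{Re}s\ge\Omega$ we have $F^+=(I-\Pi)G_\Omega$. The function $\langle G_\Omega y,h\rangle$ is holomorphic and $O(|s|^{-2})$ there, so its integral over the line $\operatorname{Re}s=\Omega$ vanishes. Therefore
$$|J(\Omega)|=\Big|\int\langle G_\Omega y,\Pi h\rangle(\Omega+i\omega)\,d\omega\Big|\le\Lambda\Phi(\Omega)\|y\|_0\|\Pi h\|_0.$$
Combining the two estimates,
$$|J(0)|\le C_1\|y\|_0\|\Pi h\|_0,\qquad C_1=\Big(\Lambda+\frac2{\delta\sqrt a}\Big)\Phi(\Omega).$$
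By density, this holds for all $y\in H^2$ and $h\in L^2(i\mathbb R)\ominus H^2$.

Fix $y\in H^2$. The last inequality shows that $J(0)$ is a well-defined bounded antilinear functional of $\Pi h$. By the Riesz theorem, there is $u=\Pi u\in L^2(i\mathbb R)$ with $\|u\|_0\le C_1\|y\|_0$ and
$$\int\langle F^+y,h\rangle\,d\omega=\int\langle u,\Pi h\rangle\,d\omega=\int\langle u,h\rangle\,d\omega\qquad\text{for all }h\perp H^2.$$
Thus $v=F^+y-u$ lies in $H^2$ and satisfies $Fv=y$ and $\|v\|_0\le(\delta^{-1}+C_1)\|y\|_0$. The Toeplitz Corona theorem (Appendix A.1) and (6) finish the proof. ∎

### 5.3 Finding the gains

We pass from a right inverse to a law of the form (2) by the Youla parametrization.

**Lemma 9.** *Consider a plant in $\mathcal P(\kappa,\beta,D)$, and let $G\in H^\infty$ satisfy $FG=I$. For every $\varepsilon>0$, some stabilizing law has $\gamma(g,f)\le\|G\|_\infty+\beta+\varepsilon$.*

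*Proof.* Averaging $G(s)$ with $\overline{G(\bar s)}$, we may assume that $G$ is real on the real axis. Take any stabilizing gains $(g_0,f_0)$, with matrix $\mathcal A_0$. Let $K_0$ be the last row of $\mathcal A_0$, and write $\mathcal A_0^{-1}=[G_0,H_0]$, where $G_0$ has $n$ columns. Both blocks are bounded and uniformly continuous on $\overline{\mathbb C_+}$, and
$$G_0(s)-\begin{bmatrix}\Delta_0(s)^{-1}\\0\end{bmatrix}\to0\qquad(|s|\to\infty).\tag{7}$$

For a real, compactly supported row kernel $\phi\in L^2(0,\infty)$, set
$$g=g_0+\phi*q,\qquad f=f_0-\phi*p.$$
These gains have the form required in (2), and the last row of $\mathcal A$ is $K_0-\widehat\phi F$. Thus $\det\mathcal A=\det\mathcal A_0$, and the new law is stabilizing. Its transfer function is $G_0+H_0\widehat\phi$.

Put $Q=K_0G$, so that $G=G_0+H_0Q$. By uniform continuity, for small $r>0$ the function
$$G_r(s)=G_0(s)+H_0(s)Q(s+r)$$
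has norm at most $\|G\|_\infty+\varepsilon/3$. With $\psi(s)=R/(s+R)$ and $R>r$,
$$G_0+H_0\,\psi\,Q(\cdot+r)=(1-\psi)G_0+\psi G_r.$$
Both $|\psi|$ and $|1-\psi|$ are at most one on $\overline{\mathbb C_+}$, and $\psi\to1$ on compact sets as $R\to\infty$. By (7), the norm of this function is at most $\|G\|_\infty+\beta+2\varepsilon/3$ for large $R$.

Finally, $\psi Q(\cdot+r)$ belongs to the Hardy space $H^2(\mathbb C_r)$. By the Paley–Wiener theorem, it is the transform of a real kernel in $e^{-rt}L^2(0,\infty)\subset L^1\cap L^2$. Truncations of this kernel converge in $L^1$, so their transforms converge uniformly. Take $\phi$ to be a sufficiently long truncation. ∎

*Proof of Theorem 1(i).* Let $\Omega=2\beta^2\|N\|_{L^2}^2$. For $\operatorname{Re}s\ge\Omega$, Cauchy–Schwarz gives $|\widehat N(s)|\le1/(2\beta)$, and hence $|\widehat q(s)^{-1}|\le2\beta$. Apply Proposition 8 with $L/\kappa$ in place of $\delta$ and with
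$$G_\Omega=\begin{bmatrix}\widehat q^{-1}\\0\end{bmatrix},\qquad\Lambda=2\beta.$$
Then apply Lemma 9 with $\varepsilon=\beta/3$. The stated bound follows from $L\ge1$, $T\Omega\le2\beta^2D$ and $2e^{1/4}<8/3$. ∎

*Proof of Theorem 1(ii).* The function $\Delta_0(i\omega)$ is almost periodic and $\widehat N(i\omega)\to0$, so $\|\Delta_0\|_\infty\le L$. Taylor's formula and Bernstein's inequality give
$$|F(s-r)-F(s)|\le L(e^{rT}-1)\qquad(\operatorname{Re}s\ge0,\ r\ge0),$$
and the same bound holds for $\Delta_0$. Choose
$$\varepsilon=\frac1{8\max(\kappa,\beta L_0)\log(e+D)},\qquad \nu=\frac{\log(1+\varepsilon)}T\ge\frac{\varepsilon}{2T}.$$
Since $e^{2\nu T}-1\le3\varepsilon$, on $\mathbb C_{2\nu}$ we have
$$|F|\le L(1+3\varepsilon),\qquad \sigma_{\min}(F)\ge L(\kappa^{-1}-3\varepsilon),\qquad |\Delta_0^{-1}|\le2\beta.$$

The signal $e^{\nu t}Y(t)$ solves the IDE with Hautus matrix $F(s-\nu)$. That plant belongs to $\mathcal P(\kappa',2\beta,2D)$, where
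$$\kappa'=\kappa\,\frac{1+3\varepsilon}{1-3\kappa\varepsilon}=\kappa+O\big(1/\log(e+D)\big).$$
Part (i) provides it with a law of gain at most $C(1+D)^{a/2}$. Multiplying the gains by $e^{-\nu t}$ gives a stabilizing law for the original plant. By (3), applied to the shifted plant,
$$\|e^{\nu t}Y\|_{L^2(-T,\infty)}\le C'(1+D)^{a/2}\|Y_0\|.$$
As $e^{\nu T}\le2$, the claim follows. ∎

## 6 Extremal examples

### 6.1 A chain of rotations

Fix $\alpha>0$ and integers $0\le m<\ell$. Put $n=\ell-m$, and index the state by $m<k\le\ell$. Set
$$c_k=\sqrt{\frac k{k+\alpha}},\qquad b_k=\sqrt{\frac\alpha{k+\alpha}},\qquad P=\prod_{m<k\le\ell}c_k^{-1}.$$
Define the $n\times(n+1)$ matrix polynomial $\Theta(\lambda):(x,U)\mapsto y$, of degree $n$, by
$$z_m=U,\qquad y_k=c_kx_k-b_k\lambda z_{k-1},\qquad z_k=b_kx_k+c_k\lambda z_{k-1}.\tag{8}$$

The $c_k$ are the weights of a weighted Bergman shift, and (8) is modeled on its characteristic function. In infinite dimension, the analogue of the next lemma follows from the Möbius invariance of that shift; see [9], and [7] for characteristic functions as Corona counterexamples. We prove the finite version directly.

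**Lemma 10.** *For $|\lambda|\le1$, $(1+\alpha)^{-1}I\le\Theta(\lambda)\Theta(\lambda)^*\le I$.*

*Proof.* Given $y\in\mathbb C^n$, start from $\zeta_\ell=0$ and define backwards
$$u_k=c_ky_k+b_k\zeta_k,\qquad \eta_k=c_k\zeta_k-b_ky_k,\qquad \zeta_{k-1}=\bar\lambda\eta_k.$$
This is the adjoint recursion of (8), so $\Theta^*y=(u,\zeta_m)$. Summing $|u_k|^2+|\eta_k|^2=|y_k|^2+|\zeta_k|^2$ gives
$$|y|^2-|\Theta^*y|^2=(1-|\lambda|^2)|\eta|^2.\tag{9}$$
This proves the upper bound.

Put $\eta_{\ell+1}=0$ and $h_k=(k+\alpha)|\lambda|^2-k$. From $b_ku_k=\zeta_k-c_k\eta_k$ we get
$$
\begin{aligned}
\alpha|u_k|^2&=\big|\sqrt{k+\alpha}\,\bar\lambda\eta_{k+1}-\sqrt k\,\eta_k\big|^2\\
&=\big|\sqrt k\,\eta_{k+1}-\sqrt{k+\alpha}\,\lambda\eta_k\big|^2+h_k\big(|\eta_{k+1}|^2-|\eta_k|^2\big).
\end{aligned}
$$
Drop the square in the last line and sum by parts. Since $h_{k-1}-h_k=1-|\lambda|^2$ and $h_m\le\alpha|\lambda|^2$,
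$$\alpha|u|^2\ge(1-|\lambda|^2)|\eta|^2-h_m|\eta_{m+1}|^2\ge(1-|\lambda|^2)|\eta|^2-\alpha|\zeta_m|^2.$$
With (9), this reads $\alpha|\Theta^*y|^2\ge|y|^2-|\Theta^*y|^2$. ∎

When $y=0$, a signal moving along the chain is amplified by $c_k^{-1}$ at site $k$. We start a pulse slightly downstream of the actuator, so that the input cannot catch up with it.

*Proof of Theorem 2.* Let $R=\lfloor D/(4a\kappa^2)\rfloor$, with $D_0$ so large that $R\ge5$. Choose $\alpha\in[a/2,a)$ such that $R^{\alpha/2}\ge R^{a/2}/2$. Take $\ell=Rm$. The integer $m$ is chosen last, as large as needed. Note that $P\to R^{\alpha/2}$ as $m\to\infty$.

*Step 1: the plant.* Put $T=2R$, $\rho=m\mathbf 1_{[1/m,2/m]}$ and
$$F(s)=\operatorname{diag}(c_k^{-1})\,\Theta(\widehat\rho(s)).$$
Then $F=[I-\widehat N,-\widehat M]$, where $N$ and $M$ are real, bounded and supported in $[0,T]$. Explicitly, $N=\sum_{r=1}^{n-1}N_r\rho^{*r}$, and the only nonzero entries of $N_r$ are
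$$(N_r)_{kj}=\frac{b_kb_j}{c_k}\prod_{j<i<k}c_i,\qquad k=j+r.$$
Thus $\Delta_0=I$ and $\det\widehat q\equiv1$, so both assumptions hold.

Since $|\widehat\rho|\le1$ on $\overline{\mathbb C_+}$, Lemma 10 gives $L\le c_{m+1}^{-1}$ and $\delta\ge(1+\alpha)^{-1/2}$. For large $m$, it follows that $L\le2$ and $L/\delta\le\kappa$.

*Step 2: the size of the kernel.* Let $\vartheta=\min(1,\alpha)$. Bernoulli's inequality gives $c_i^2\le(i/(i+1))^\vartheta$. Hence
$$(N_r)_{kj}^2\le\frac{\alpha^2}{jk}\Big(\frac{j+1}k\Big)^\vartheta\le2\alpha^2m^{\vartheta-1}(m+r)^{-1-\vartheta}.$$
Each $N_r$ has a single nonzero diagonal, so its norm is its largest entry. Therefore $\sum_r|N_r|^2\le2\alpha^2/(\vartheta m)$.

Let $S_r$ be a random walk started at $0$ whose steps have density $\rho$. Its steps exceed $1/m$ almost surely, so
$$\sum_{r\ge1}\rho^{*r}(t)=m\sum_{r\ge0}\mathbb P\big(t-2/m\le S_r\le t-1/m\big)\le m.$$
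By Cauchy–Schwarz, $|N(t)|^2\le m\sum_r|N_r|^2\rho^{*r}(t)$. Integrating,
$$\|N\|_{L^2}^2\le2\alpha^2/\vartheta\le2a\kappa^2.$$
So $T\|N\|_{L^2}^2\le D$, and the plant belongs to $\mathcal P(\kappa,1,D)$.

*Step 3: the free response.* Choose the history
$$x_{0,j}=m^{-1/2}\mathbf 1_{[-1,0]}\qquad(2m<j\le3m),$$
with all other components of $Y_0$ equal to zero. Then $\|Y_0\|=1$. Extend $Y$ by zero before $-T$, and define
$$z_m=U,\qquad z_k=b_kx_k+c_k\,\rho*z_{k-1}.$$
For $t>0$, the IDE says that $c_kx_k=b_k\,\rho*z_{k-1}$. Hence $z_k=c_k^{-1}\rho*z_{k-1}$ for $t>0$. By linearity,
$$z_\ell=z_\ell^0+P\,\rho^{*n}*U,\tag{10}$$
where $z^0$ corresponds to $U=0$.

When $U=0$, all signals are nonnegative, and
$$z_k^0\ge b_kx_{0,k}+c_k\,\rho*z_{k-1}^0.$$
For $k>3m$, the function $z_k^0$ equals $c_k^{\pm1}\rho*z_{k-1}^0$ at each time. Its support therefore starts at least $1/m$ later than that of $z_{k-1}^0$. It follows that $z_{4m}^0$ vanishes at negative times, and that $z_k^0=c_k^{-1}\rho*z_{k-1}^0$ at all times for $k>4m$. Since $\prod_{m<k\le4m}c_k^2\ge e^{-3a}$, we conclude that
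$$z_\ell^0\ge e^{-3a}P\sum_{2m<j\le3m}b_j\,\rho^{*(\ell-j)}*x_{0,j}.\tag{11}$$

*Step 4: the input arrives too late.* Put $t_1=\frac32R-\frac94$ and $\mathcal J=[t_1-4,t_1]\subset(0,T)$. For $r\le\ell$, the variable $S_r$ has mean $3r/(2m)$ and variance at most $R/(12m)$. Chebyshev's inequality gives
$$\mathbb P\big(|S_r-\mathbb ES_r|\ge3/4\big)\le R/m.$$
For $t\in[-1,0]$ and $2m<j\le3m$, we have
$$t+\mathbb ES_{\ell-j}\in\big[t_1-\tfrac{13}4,\ t_1-\tfrac34\big].$$
If $m\ge\max(2R,a)$, it follows that $\mathbb P(t+S_{\ell-j}\in\mathcal J)\ge1/2$. Also $b_j^2\ge a/(8m)$. Then (11) yields
$$\|z_\ell^0\|_{L^2(\mathcal J)}\ge\frac12\int_{\mathcal J}z_\ell^0\ge\frac{\sqrt a\,e^{-3a}}{12}P.\tag{12}$$

Let $E=\|Y_T\|$. Since $\mathbb ES_n=t_1+3/4$, Young's inequality gives, for $m\ge PR$,
$$\|P\rho^{*n}*U\|_{L^2(\mathcal J)}\le P\,\mathbb P(S_n\le t_1)\,E\le E.\tag{13}$$
Moreover, $|z_k|^2\le|x_k|^2+|\rho*z_{k-1}|^2$, and convolution with $\rho$ is a contraction of $L^2(-\infty,T)$. By induction, $\|z_\ell\|_{L^2(-\infty,T)}^2\le1+E^2$. Combining this with (10), (12) and (13),
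$$1+2E\ge\frac{\sqrt a\,e^{-3a}}{12}P.$$
For large $m$ we have $P\ge R^{a/2}/3$, and none of the conditions on $m$ depends on $U$. Increasing $D_0$ gives $E\ge cD^{a/2}$. ∎

**Remark 11.** These plants are stable in open loop, and $\det\widehat q\equiv1$. The Corona equation of [1] therefore has right-hand side zero and $d\ge1$. The large transient is not visible in the characteristic equation. The plants of the next family are unstable.

### 6.2 An unstable plant with constant kernels

Chains are a familiar source of exponential costs in control; see for example [10]. Here the couplings are those of the creation operator of the harmonic oscillator, which keeps $\delta$ at least of order $n^{-1/2}$.

*Proof of Theorem 3.* Let $\rho=\mathbf 1_{[0,1]}$ and consider
$$x_k=\rho*\big(2x_k+\sqrt{k/n}\,x_{k+1}\big)+w_k\quad(1\le k\le n),\qquad x_{n+1}:=U.$$
Then $\Delta_0=I$, $T=1$, $\|N\|_{L^2}\le3$ and $L\le4$. Write $\lambda=\widehat\rho(s)=(1-e^{-s})/s$ and $\varphi=1-2\lambda$.

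On finitely supported sequences, let $We_k=\sqrt{k/n}\,e_{k+1}$ for $k\ge1$. Then $W^*W-WW^*=I/n$. For $y\in\mathbb C^n$, extended by zero, we have $F^*y=(\bar\varphi-\bar\lambda W)y$. Thus
$$|F^*y|^2=|(\varphi-\lambda W^*)y|^2+\frac{|\lambda|^2}n|y|^2.$$
Also $|F^*y|\ge(1-3|\lambda|)|y|$. Use the first relation when $|\lambda|\ge1/4$ and the second otherwise. This gives $\sigma_{\min}(F(s))\ge1/(4\sqrt n)$ for every $s\in\mathbb C$. The plant therefore belongs to $\mathcal P(16\sqrt n,1,9)$.

Let $v$ be the first column of any right inverse $G\in H^\infty$ of $F$. Eliminating $v_2,\dots,v_n$ from $Fv=e_1$ gives
$$\sqrt{n!/n^n}\;\lambda^nv_{n+1}=\varphi^{n-1}(\varphi v_1-1).\tag{14}$$
Let $s_0>0$ solve $\lambda(s_0)=1/2$. Since $e^{-3/2}<1/4$, we have $s_0>3/2$. Put $B(s)=(s-s_0)/(s+s_0)$. From $s\lambda'=e^{-s}-\lambda$ and $e^{-s_0}=1-s_0/2$, we get
$$(\varphi/B)(s_0)=2(s_0-1)>1.$$
By (14), $v_{n+1}/B^{n-1}$ belongs to $H^\infty$ and has modulus at least $2^n$ at $s_0$. Since $|B|=1$ on the imaginary axis, $\|G\|_\infty\ge2^n$. ∎

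## 7 Conclusion

The stabilization theorem of [1] has a quantitative $L^2$ form that does not depend on the state dimension. For a fixed Hautus condition number $\kappa$ and a fixed bound on the inverse of the principal part, the worst-case gain grows exactly like $D^{(\kappa^2-1)/2}$. No larger class of controllers improves this order. Two questions are left open: the order of $\Gamma$ when $\kappa$ and $D$ grow together, and the corresponding estimates in $L^r$ for $r\ne2$.

## A About the Corona problem

### A.1 Two classical results

**Bernstein's inequality** [12, Chapter 11]. If $\phi$ is the Fourier transform of a finite measure on $[-T,T]$, then $\sup_{\mathbb R}|\phi'|\le T\sup_{\mathbb R}|\phi|$.

Apply this repeatedly to $\omega\mapsto\langle F(\xi+i\omega)u,v\rangle$ for unit vectors $u,v$. Under (4), it gives $|F^{(j)}|\le T^jL$ on $\overline{\mathbb C_+}$.

**Toeplitz Corona theorem** [11, Chapter 8]. Let $F$ be a matrix function in $H^\infty$. Suppose that for every $y\in H^2$ there is $v\in H^2$ with $Fv=y$ and $\|v\|_{H^2}\le C\|y\|_{H^2}$. Then $FG=I$ for some $G\in H^\infty$ with $\|G\|_\infty\le C$.

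The theorem is usually stated on the disk. The Cayley transform carries it to $\mathbb C_+$ with the same constant.

### A.2 Matrix polynomials

*Proof of Theorem 4.* Let $a=\delta^{-2}-1$, and let $\Theta$ be as in the definition of $C(\delta,\ell)$. Schwarz's lemma gives $|\Theta(\lambda)-\Theta(0)|\le2|\lambda|$. So, for $|\lambda|\le\delta/4$, the matrix
$$\Theta(0)^+\big(\Theta(\lambda)\Theta(0)^+\big)^{-1}$$
is a holomorphic right inverse of norm at most $2/\delta$.

Apply Proposition 8 to $F(s)=\Theta(e^{-s})$, with $L=1$, $T=\ell$ and $\Omega=\log(4/\delta)$. We obtain a right inverse $G$ with $\|G\|_\infty\le C_\delta\ell^{a/2}$. The averages $k^{-1}\sum_{j=1}^kG(s+2\pi ij)$ are right inverses with the same bound. By Montel's theorem, a subsequence converges to a $2\pi i$-periodic right inverse. This limit is a bounded holomorphic function of $\lambda=e^{-s}$ on the punctured disk, and it extends to $\lambda=0$. This proves the upper bound.

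For the lower bound, take (8) with $m=0$ and $\alpha=a$. By Lemma 10, this polynomial is admissible. Let $(x,U)$ be the first column of a bounded analytic right inverse, so that $y=e_1$. From $c_kz_k=\lambda z_{k-1}+b_ky_k$ we get
$$z_\ell(\lambda)=P\lambda^{\ell-1}\big(b_1+\lambda U(\lambda)\big).$$
By (8), $|z_\ell|\le|(x,U)|$ on the disk. The norm of the inverse is therefore at least the Taylor coefficient
$$b_1P=\sqrt{1-\delta^2}\,\prod_{k=1}^\ell\Big(1+\frac ak\Big)^{1/2}\ge c_\delta\,\ell^{a/2}.\qquad∎$$
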